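# Universal Creativity: One Policy for Exchangeable Linear Test Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity in post-training is meant to pay off later, when a model's samples are ranked by an objective that training never saw. We ask how much is lost by not knowing that objective. In our model, finitely many correct traces carry a known score and features in $[0,1]^n$. The test objective adds an unknown nonnegative multiple of the score to a linear function of the features with exchangeable zero-sum weights. Search keeps the best of $k$ samples and a top-scoring incumbent. We prove three results. First, similarity kernels that increase with feature overlap can capture a vanishing share of the attainable gain, as can training on random rewards from one fixed finite-variance law. Second, every task has a *single* policy that competes, for all budgets and priors at once, with the best $k$ traces chosen with knowledge of the prior. Its regret is $O(\Gamma/(\log k)^{1/4}+\sqrt{\Gamma R})$, where $\Gamma$ is the best gain from the features alone and $R$ is the expected range of the weights. The constant is absolute, and only integrability is asked of the tails. For equal-size binary features and a constant score, a policy that depends on $k$ earns a constant fraction of $\Gamma$ even when $R$ is large. Third, for a given large budget, exact gradient flow of one concave objective on the trace simplex reaches a guarantee of the same kind while accuracy tends to one.

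## 1 INTRODUCTION

**Diversity is trained now and used later.** Reinforcement learning with a verifier can raise accuracy while narrowing the solutions a model produces (Yue et al., 2025). Ruiz Luyten and van der Schaar (2026) trace this to the dynamics inside the correct set. Their remedy, Distributional Creative Reasoning (DCR), adds a kernel that makes similar correct traces repel. They motivate it by robustness and multi-sample discovery, and they prove convergence to a unique diverse equilibrium.

**Which diversity is the right one?** Their theorems do not say what that equilibrium is worth at test time. Different futures also appear to need different portfolios. If every lemma in a proof changes its value slightly, one wants proofs that are far apart. If one unknown lemma is decisive, one wants to cover many lemmas. If several rare lemmas must occur together, one wants many combinations. Each choice must also be weighed against known quality.

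**Creativity as low regret.** We judge a policy by its best sample under the test objective. The benchmark is an oracle that knows the distribution of that objective and selects its traces by hand. We assume that the unknown part of the objective is additive in the features and treats them symmetrically. Its weights may be dense or sparse, skewed or heavy-tailed.

**Our question.**

> *Must a designer guess the test-time prior in order to choose a diversity objective, or can one policy be nearly optimal for all such priors?*

**Our answer.** One policy suffices when the budget is large and the attainable gain exceeds the worth of a few features. Its regret obeys

$$\frac{\text{regret}}{\Gamma}\le C\left(\frac{1}{(\log k)^{1/4}}+\sqrt{\frac{R}{\Gamma}}\right).$$

Here $\Gamma$ is the oracle's gain when the known score is ignored, and $R$ is the expected gap between the largest and smallest feature weight. The constant does not depend on the number of traces, the dimension, or the geometry of the correct set. The same policy serves every exchange rate between the known score and the unknown utility. In this regime, the balance between reasoning quality and creativity need not be fixed during training.

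**Contributions.**

1. **A limit of existing objectives.** On one task, every kernel that increases with feature overlap earns a vanishing share of the optimal gain. So does best-of-$k$ training under a fixed i.i.d. finite-variance prior (Theorem 4.1).
2. **A universal policy.** We prove the bound above for every finite task with bounded features and every integrable exchangeable zero-sum prior (Theorem 5.1).
3. **A guarantee when single features matter.** For equal-size binary features and a constant score, each budget has a policy that earns a constant fraction of the optimal gain under all priors (Theorem 5.2).
4. **A training objective.** For large budgets, an average over $k^{o(1)}$ random-reward tests can replace the kernel. Its tabular gradient flow becomes both accurate and universal (Theorem 6.1).

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the negative result, Section 5 the universal policies, and Section 6 the training objective. Section 7 discusses limitations. Appendices A–E contain the proofs.

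## 2 RELATED WORK

**From collapse to set-level rewards.** We take the split into accuracy and within-correct distribution, and the use of Shahshahani flow, from Ruiz Luyten and van der Schaar (2026). The closest objective is Vector Policy Optimization (Bahlous-Boldi et al., 2026). It scores a set by its best member under Dirichlet-weighted reward components. Its authors show that an optimal set serves every weighting once it can hold all responses that are optimal for some open region of weights. That number can be exponential in the dimension. We keep their idea of best-of-set value under random linear rewards and study budgets far below that number.

**Diverse and representative solutions.** Optimization has a large literature on diverse solution sets (Engelhardt and Büsing, 2026). Regret-minimizing sets (Nanongkai et al., 2010) compete with every nonnegative linear utility, with size bounds that grow exponentially in the dimension. Leinster and Meckes (2016) prove another kind of universality: for a fixed similarity matrix, one distribution maximizes the diversity indices of all orders.

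**Probabilistic tools.** De et al. (2024) and Nadimpalli (2026) sparsify Gaussian suprema using a small subset with added constants. A sampled pool cannot use such constants, and our weights need not be Gaussian. Latała and Tkocz (2015) treat suprema under regular moment growth, which sparse priors do not satisfy uniformly.

Several ideas in our proofs are borrowed. Majorization and rounding of weight vectors are standard in simultaneous optimization (Goel and Meyerson, 2006; Chakrabarty and Swamy, 2019). Montgomery-Smith (2002) compares independent variables with their rearrangements. Coordinate replacement in a soft maximum follows Chatterjee (2005a), and mixing over a short list of models follows universal coding (Davisson, 1973). Our compression lemma is related in spirit to multiple-peak theorems for Gaussian fields (Ding et al., 2015).

**Where this work differs.** To our knowledge, no earlier result gives one portfolio that approaches the prior-aware optimum uniformly over exchangeable priors, with no dependence on the dimension or the number of solutions.

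## 3 THE VALUE OF A CREATIVE POLICY

### 3.1 Traces, Features, and Priors

A *task* is a finite set $\mathcal C$ of correct traces, a known score $u:\mathcal C\to\mathbb R$, and a feature map $\phi:\mathcal C\to[0,1]^n$. Features may record lemmas used, tools called, or reward components. Fix an *incumbent* $\pi_0$ that maximizes $u$, and put

$$v_\pi:=\phi(\pi)-\phi(\pi_0),\qquad d_\pi:=u(\pi_0)-u(\pi)\ge0 .$$

A *prior* $P$ is the law of an integrable exchangeable vector $w\in\mathbb R^n$ with $\sum_xw_x=0$. At exchange rate $\lambda\ge0$, the test utility is $\lambda u(\pi)+w\cdot\phi(\pi)$. The improvement of $\pi$ over the incumbent is

$$X_\pi:=w\cdot v_\pi-\lambda d_\pi .$$

The zero-sum condition separates the unknown part of the utility from the known part. Exchangeable weights on the simplex, such as symmetric Dirichlet weights, correspond to $u=\sum_x\phi_x$ and $\lambda=1/n$. If all feature vectors have the same coordinate sum, adding a constant to $w$ changes nothing, and we drop the zero-sum condition.

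### 3.2 Gain and Regret

The gain of a pool $S\subseteq\mathcal C$ and the oracle's gain are

$$G(S;P,\lambda):=\mathbb E\max_{\pi\in S\cup\{\pi_0\}}X_\pi,\qquad \mathrm{OPT}_k(P,\lambda):=\max_{|S|\le k}G(S;P,\lambda).$$

The gain is nonnegative, monotone and subadditive in $S$, and nonincreasing in $\lambda$.

For a distribution $s$ on $\mathcal C$, let $W_k(s;P,\lambda)$ be the expected gain of $k$ independent samples from $s$. Define

$$\mathrm{Reg}_k(s;P,\lambda):=\mathrm{OPT}_k(P,\lambda)-W_k(s;P,\lambda).$$

Two scales enter the bounds:

$$\Gamma_k(P):=\mathrm{OPT}_k(P,0),\qquad R(P):=\mathbb E\big[\max_xw_x-\min_xw_x\big].$$

The first is the most that a pool of $k$ traces can add. The second bounds the worth of one feature. We always have $0\le\mathrm{Reg}_k\le\Gamma_k$.

**Proposition 3.1** (Concavity and sampling)**.** *The map $s\mapsto W_k(s;P,\lambda)$ is a nonnegative concave polynomial on the simplex. If $s(\pi)\ge\alpha$ for all $\pi\in S$, then $W_k(s;P,\lambda)\ge(1-e^{-k\alpha})\,G(S;P,\lambda)$.*

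*Proof.* We have $W_k=\mathbb E\int_0^\infty\big(1-s\{\pi:X_\pi\le y\}^k\big)\,dy$, which gives the first claim. Given $w$, the best member of $S$ is sampled with probability at least $1-e^{-k\alpha}$. □

## 4 FAILURE OF KERNELS AND FIXED RANDOM REWARDS

Call a task *plain* if $u$ is constant and all feature vectors are binary with the same number of ones. We then omit $\lambda$. An *overlap kernel* has the form $K(\pi,\pi')=\kappa(\phi(\pi)\cdot\phi(\pi'))$ with $\kappa$ nondecreasing. On plain tasks this includes the linear, cosine, Jaccard and Gaussian RBF kernels at every bandwidth.

Let the kernel vanish on incorrect traces. With kernel strength $\gamma\ge0$, entropy weight $A\ge0$ and no KL term, the DCR flow satisfies

$$\frac{d}{dt}\log\frac{p_b}{p_a}=2\gamma\big((Kp)_a-(Kp)_b\big)-A\log\frac{p_b}{p_a}\qquad(a,b\in\mathcal C).\tag{1}$$

This is Equation (2) of Ruiz Luyten and van der Schaar (2026).

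**Theorem 4.1** (Existing objectives are not universal)**.** *Fix integers $j\ge1$ and $k\ge16^j$, and a nonconstant real random variable $\xi$ with finite variance. There are a plain task and a prior $P$ with $R(P)\le1$ and $\Gamma_k(P)\ge j/2$ such that*

$$W_k(s;P)\le76\,k^{-1/j}\,\Gamma_k(P)$$

*for each of the following policies $s$:*

*(i) the within-correct distribution of the DCR flow at any time, for any overlap kernel and any $\gamma,A\ge0$, started from an interior policy that is uniform on $\mathcal C$;*

*(ii) any maximizer of $W_k$ for the prior whose weights are i.i.d. copies of $\xi$.*

If $K$ is positive semidefinite and $A>0$, the DCR flow converges to one equilibrium from every interior start (their Theorem 3.1). Part (i) therefore covers that equilibrium. Part (ii) covers flat Dirichlet weights, whose gains are proportional to those of i.i.d. exponential weights.

**Interpretation.** Take $j=\lfloor\sqrt{\log k}\rfloor$. Both methods then earn a share of the optimal gain that tends to zero. On the same tasks, the policy of the next section earns a share that tends to one.

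## 5 A UNIVERSALLY CREATIVE POLICY

### 5.1 All Priors and Budgets at Once

**Theorem 5.1** (Universal Creativity Theorem)**.** *There is an absolute constant $C$ with the following property. Every task has a distribution $s^\star$ on $\mathcal C$ such that, for all $k\ge2$, all priors $P$ and all $\lambda\ge0$,*

$$\mathrm{Reg}_k(s^\star;P,\lambda)\le C\left(\frac{\Gamma_k(P)}{(\log k)^{1/4}}+\sqrt{\Gamma_k(P)\,R(P)}\right).\tag{2}$$

For $\lambda=0$, the policy earns a $1-o(1)$ share of the oracle's gain whenever $k\to\infty$ and $R/\Gamma_k\to0$. For $\lambda>0$, the error is measured on the same scale $\Gamma_k$.

As an example, take standard Gaussian weights on a plain task in which some trace differs from the incumbent in $h$ features. Then $\Gamma_k\ge\sqrt{h/2\pi}$ and $R\le2\sqrt{2\log n}$, so $h\gg\log n$ suffices.

### 5.2 When a Single Feature Is Decisive

The second term of (2) cannot be removed. Consider $k+1$ traces with one private feature each, and give weight one to a uniformly random feature. The oracle covers every feature. By concavity, independent sampling earns at most a share $1-(1-1/k)^k\le3/4$ of its gain.

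On plain tasks, the loss need never exceed a constant factor.

**Theorem 5.2** (A constant share for every prior)**.** *There is an absolute constant $c>0$ such that, for every plain task and every $k\ge1$, some distribution $s_k$ satisfies $W_k(s_k;P)\ge c\,\Gamma_k(P)$ for all priors $P$.*

### 5.3 Few Kinds of Priors, Many Good Traces

The proof of Theorem 5.1 rests on two facts.

1. **Pools of size $k$ distinguish few priors.** Up to the permitted error, all priors fall into $k^{o(1)}$ types (Appendix B).
2. **Every pool is redundant.** Under each type, a subset of a pool that is polynomially smaller than $k$ keeps nearly all of its gain, up to the worth of a few features (Appendix C).

The saving from the second fact exceeds the cost of the first. One small pool can therefore contain a near-optimal pool for every type.

## 6 THE UNIVERSAL DIVERSITY ENERGY

Now let $p$ be a policy on a finite set of traces that also contains incorrect ones. Write $\rho(p)$ for its correct mass and $s(p)$ for its conditional law on $\mathcal C$. Given a list $\mathcal L$ of pairs $(P,\lambda)$, define

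$$\mathcal D[s]:=\frac1{|\mathcal L|}\sum_{(P,\lambda)\in\mathcal L}W_k(s;P,\lambda),\qquad J(p):=\rho(p)\big(1+\mathcal D[s(p)]\big).$$

We train by the Shahshahani flow $\dot p_\pi=p_\pi\big(\partial_\pi J-\sum_{\pi'}p_{\pi'}\partial_{\pi'}J\big)$.

**Theorem 6.1** (Training reaches a universal policy)**.** *There are absolute constants $C,\delta_0>0$ such that the following holds for every task, $0<\delta\le\delta_0$ and $k\ge\exp(\delta^{-4})$. There is a list $\mathcal L$, whose priors are bounded i.i.d. weights with their coordinate average subtracted, with*

$$|\mathcal L|\le\exp\big(C\delta^{-1}(\log\log k)^2\big).$$

*From any interior $p_0$, the flow exists for all time. With $\Lambda:=\max_{\pi\in\mathcal C}\log(1/p_0(\pi))$, it satisfies $1-\rho(p_t)\le\Lambda/t$. For all $t\ge\Lambda|\mathcal L|/\delta$, all priors $P$ and all $\lambda\ge0$,*

$$\mathrm{Reg}_k(s(p_t);P,\lambda)\le C\big(\delta\,\Gamma_k(P)+R(P)/\delta\big).$$

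**Reading the gradient.** Up to a common baseline, $\partial_\pi\mathcal D$ is $k$ times the expected improvement of $\pi$ over the incumbent and $k-1$ other samples, under a randomly drawn test. The change from ordinary random-reward training is that the law of the weights, including its sparsity and tails, is also drawn at random. A plain average over tests suffices.

## 7 CONCLUDING INSIGHTS

For additive objectives with exchangeable weights and large budgets, knowledge of the prior is worth little once the gain exceeds the worth of a few features. The designer must still choose the features, but need not predict how test-time value will be spread over them.

| Policy | Share of the optimal gain on plain tasks |
|---|---|
| DCR with an overlap kernel | can tend to $0$, even as $R/\Gamma_k\to0$ |
| Optimal for one fixed i.i.d. finite-variance law | can tend to $0$, even as $R/\Gamma_k\to0$ |
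| $s^\star$ of Theorem 5.1 | tends to $1$ as $k\to\infty$ and $R/\Gamma_k\to0$ |
| $s_k$ of Theorem 5.2 | at least $c$ for every prior |

Table 1: **Test-time guarantees under exchangeable priors.**

**Scope and limitations.** Utilities are additive in the given features, and search is not adaptive. The constants and required budgets are large, and we do not claim that the exponent $1/4$ is optimal. Theorem 6.1 concerns exact flow on the trace simplex. Its list depends on the task, and we give no bound on the cost of computing it. We make no claim about neural training or performance at small budgets.

# Supplementary Materials

**Guide.** Appendix A proves Theorem 4.1 and is independent of the rest. Appendices B and C prove the two facts of Section 5.3. Appendix D derives Theorems 5.1 and 6.1, and Appendix E proves Theorem 5.2.

## A PROOF OF THE FAILURE THEOREM

**Step 1: the task.** Let $h$ be a large multiple of $j$, and identify traces with their feature sets. The features form disjoint groups: $h$ pairs, $2h$ groups of eight, and $k+1$ *petals* of size $h$. There are two kinds of correct traces.

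- A trace in $\mathcal A$ takes one feature from each pair and one from each group of eight. There are $128^h$ of them.
- A trace in $\mathcal B$ takes both features of every pair, and one whole petal. There are $k+1$ of them, and one is $\pi_0$.

Every trace has $3h$ features. A trace in $\mathcal A$ and a trace in $\mathcal B$ share exactly $h$. A fixed trace in $\mathcal A$ and a uniform trace in $\mathcal A$ share a sum of $3h$ independent indicators with mean $3h/4$. By Hoeffding's inequality, this sum exceeds $h$ with probability at most $e^{-h/24}$.

**Step 2: the prior.** Put $\alpha=k^{-1/j}\le1/16$, and let the weights be i.i.d. Bernoulli with mean $\theta=2j\alpha/h$. Then $R\le1$.

Split each petal into $j$ equal parts. A part contains a one with probability at least $1-e^{-2\alpha}\ge\alpha$. So each petal independently has weight at least $j$ with probability at least $1/k$. The incumbent's petal has mean weight $h\theta$, and hence

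$$\Gamma_k\ge(1-1/e)j-2j\alpha\ge j/2 .$$

The improvement is at most the total weight of the features in the sampled traces. A policy with $y:=s(\mathcal B)\le1/k$ therefore has

$$W_k\le(18+ky)h\theta\le38j\alpha\le76\alpha\,\Gamma_k .$$

It remains to show that $y\le1/k$ in both cases.

**Step 3: kernels.** By symmetry and uniqueness of the flow, $p_t$ is constant on $\mathcal A$ and on $\mathcal B$. Thus $y$ is an increasing function of $z=\log(p_b/p_a)$, where $a\in\mathcal A$ and $b\in\mathcal B$. With $\bar\kappa=\kappa(3h)-\kappa(h)\ge0$, monotonicity gives

$$(Ks)_a\le\kappa(h)+e^{-h/24}\bar\kappa,\qquad (Ks)_b\ge\kappa(h)+\frac{y}{k+1}\bar\kappa .$$

If $z\le0$, as at time zero, then $y\le(k+1)128^{-h}$. If $y>(k+1)e^{-h/24}$, it follows that $z>0$ and $(Ks)_a\le(Ks)_b$, so (1) gives $\dot z\le0$. Hence $y\le(k+1)e^{-h/24}$ at all times. This is at most $1/k$ for large $h$.

**Step 4: a fixed law.** We may assume that $\xi$ has mean zero and variance one. Permutations inside the pairs and the groups of eight fix every trace in $\mathcal B$ and act transitively on $\mathcal A$. By concavity, averaging a maximizer over them gives a maximizer with the same $y$ that is uniform within $\mathcal A$.

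Condition on which samples lie in $\mathcal B$, and on their identities. The number of cases does not depend on $h$. Divided by $h$, squared distances tend in probability to $9/2$ between samples in $\mathcal A$. They equal $4$ between $\mathcal A$ and $\mathcal B$, and are at most $2$ within $\mathcal B$. By the Lindeberg central limit theorem, the improvements divided by $\sqrt h$ converge to a centered Gaussian vector with these increment variances. Their second moments are bounded, so the expected maxima converge too.

If every sample lies in $\mathcal A$, the limit is the expected maximum of $k+1$ independent centered Gaussians, one with variance $7/4$ and the rest with variance $9/4$.

Otherwise, use the Sudakov–Fernique inequality: increasing all increment variances of a centered Gaussian vector cannot decrease its expected maximum (see Chatterjee, 2005b). It bounds the limit by the same expression with *two* variances equal to $7/4$, assigned to $\pi_0$ and to one sample in $\mathcal B$. This is strictly smaller, because $z\mapsto\mathbb E\max(Z,z)$ is strictly convex when $Z$ has full support.

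For large $h$, any sample in $\mathcal B$ thus lowers the conditional expected gain. Every maximizer has $y=0$. □

## B REDUCTION TO FEW TYPES OF PRIORS

**Standing conventions.** Replace $\phi$ by $(\mathbf 1+\phi-\bar\phi\mathbf 1)/2$, where $\bar\phi$ is its coordinate average, and replace $w$ by $2w$. This preserves every $X_\pi$, keeps the features in $[0,1]^n$, and doubles $R$. We may therefore assume that all feature vectors have the same sum, and drop the zero-sum condition on weights.

Put $H:=\max_\pi\|v_\pi\|_2^2$. We assume $H>0$, since otherwise every gain is zero and any list $\mathcal L$ will do.

For a fixed vector $w$, the subscript $w$ refers to the prior that permutes it uniformly. For a real random variable $\xi$, the subscript $\xi$ refers to i.i.d. weights, and we also write $\xi$ for the weight vector. We suppress $k$ in $\Gamma_w$ and $\Gamma_\xi$.

Call $\xi$ *normalized* if

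$$\mathbb E\xi=0,\qquad a_\xi:=\operatorname{ess\,sup}|\xi|\le1,\qquad H\operatorname{Var}\xi\le1 .$$

In Appendices B–D, $0<\delta\le\delta_0$, where $1/\delta_0$ is a large absolute integer, and $L:=\log(k+1)\ge\delta^{-4}$. Set

$$\beta:=L/\delta,\qquad b:=\delta^2/(4L),\qquad m:=\lceil\delta^{-5/2}\rceil,\qquad q:=k^{1/(8m)} .$$

Then $\delta^{-1}\le L^{1/4}$ and $\log q\ge L^{3/8}/20$. For any fixed $C_1$, a small enough $\delta_0$ therefore ensures

$$q\ge\exp\big(C_1L^{1/4}\log^2L\big).\tag{3}$$

Constants in $O(\cdot)$ are absolute.

### B.1 From permutations to independent weights

The *profile* of a vector $w$ with nonincreasing coordinates is $F_w(i):=\sum_{x\le i}w_x-\frac in\sum_xw_x$. If $F_w\le F_{w'}$, the centered version of $w$ is a convex combination of permutations of the centered version of $w'$. This is the Hardy–Littlewood–Pólya–Rado theorem (Marshall et al., 2011, Chapter 2).

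The function $w\mapsto G_w(S;\lambda)$ is convex, symmetric, and unchanged by adding a constant. Therefore

$$F_w\le F_{w'}\ \Longrightarrow\ G_w(S;\lambda)\le G_{w'}(S;\lambda).\tag{4}$$

For real $z\in[0,n]$, let $e^{(z)}$ have coordinates $\min\{1,(z-x+1)_+\}$. Its profile is $B(i,z)=\min(i,z)-iz/n$. On $0<z<n$,

$$B(i,z)/z\ \text{ is nonincreasing in }z,\qquad B(i,z)/(n-z)\ \text{ is nondecreasing in }z.\tag{5}$$

Up to an additive constant, a nonincreasing $w$ can be written as

$$w=\sum_{j=1}^{n-1}g_j\,e^{(j)},\qquad g_j:=w_j-w_{j+1}\ge0,\qquad\sum_jg_j=R_w .\tag{6}$$

**Lemma B.1** (Transfer)**.** *Let $\xi$ be a uniformly chosen coordinate of $w$. For $|S|\le k$ and $\lambda\ge0$,*

$$|G_w(S;\lambda)-G_\xi(S;\lambda)|\le\delta\Gamma_w+R_w/(4\delta).$$

*Proof.* Write $f(z):=G_z(S;\lambda)$ for $z\in\mathbb R^n$. The sorted vector of $n$ independent copies of $\xi$ is, up to a constant, $\sum_jg_je^{(N_j)}$ with $N_j\sim\mathrm{Bin}(n,j/n)$. The expectation of $f$ at this vector is $G_\xi(S;\lambda)$.

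Put $j'=\min(j,n-j)$. Let $N_j^\circ$ be $N_j$ clipped to $[j-\delta j',\,j+\delta j']$, and let $w^\circ=\sum_jg_je^{(N_j^\circ)}$. By (5),

$$(1-\delta)F_w\le F_{w^\circ}\le(1+\delta)F_w .$$

Subadditivity of the maximum gives $f((1+\delta)w)\le f(w)+\delta\Gamma_w$ and $f((1-\delta)w)\ge f(w)-\delta\Gamma_w$. With (4), this yields $|f(w^\circ)-f(w)|\le\delta\Gamma_w$.

Finally, $f$ is $1$-Lipschitz in $\ell_1$, and $\|e^{(z)}-e^{(z')}\|_1=|z-z'|$. Since $(y-c)_+\le y^2/(4c)$ for $c>0$,

$$\mathbb E|N_j-N_j^\circ|\le\frac{\operatorname{Var}N_j}{4\delta j'}\le\frac1{4\delta}.$$

Summing with weights $g_j$ completes the proof. □

### B.2 The scale of a normalized law

From $e^z\le1+z+z^2$ on $[-1,1]$, a mean-zero $\xi$ satisfies

$$\mathbb Ee^{c\xi}\le e^{c^2\operatorname{Var}\xi}\qquad\text{whenever }|c|\,a_\xi\le1.\tag{7}$$

**Lemma B.2** (Scale)**.** *Let $\xi$ be normalized, let $|S|\le k$, and put $Z=\max_{\pi\in S\cup\{\pi_0\}}\xi\cdot v_\pi$. Then $\Gamma_\xi\le L+1$ and $(\mathbb EZ^2)^{1/2}\le L+3$. If $H\operatorname{Var}\xi=1$, then $\Gamma_\xi\ge1/4$.*

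*Proof.* By (7), $\mathbb Ee^Z\le e^{L+1}$. This gives $\mathbb EZ\le L+1$ and $\mathbb P(Z>L+1+y)\le e^{-y}$. As $Z\ge0$, both upper bounds follow.

For the lower bound, let $Y=\xi\cdot v_\pi$ with $\|v_\pi\|_2^2=H$. Then $\mathbb EY^2=1$ and $\mathbb EY^4\le3+a_\xi^2\le4$. Hölder's inequality gives $\mathbb E|Y|\ge1/2$, so $\mathbb EY_+\ge1/4$. □

### B.3 Types

Define the integrated tail

$$\Pi_\xi(y):=\mathbb E(\xi-y)_+\quad(y\ge0),\qquad\Pi_\xi(y):=\mathbb E(y-\xi)_+\quad(y<0).$$

It is nonincreasing in $|y|$ on each side of zero. For bounded mean-zero $\xi$ and smooth $\psi$, Taylor's formula gives

$$\mathbb E\psi(\xi)=\psi(0)+\int\psi''(y)\,\Pi_\xi(y)\,dy.\tag{8}$$

For a normalized law, record the numbers

$$H\!\int_{-b}^b\Pi_\xi\qquad\text{and}\qquad H\,\Pi_\xi(\pm y_i)\quad\text{for all }y_i:=b(1+\delta)^i\le1,\ i\ge0 .$$

They lie in $[0,1/(4b)]$, because $\int\Pi_\xi=\operatorname{Var}\xi/2$ and $\Pi_\xi(y)\le\operatorname{Var}\xi/(4|y|)$. Divide this interval into the bin $[0,k^{-2}]$ and consecutive bins whose endpoints have ratio $1+\delta$.

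The *type* of $\xi$ consists of the bins of its recorded numbers and the integer $\lceil\log_2\max(a_\xi,b)\rceil$. There are $O(\delta^{-1}\log L)$ recorded numbers and $O(L/\delta)$ bins. Hence there are at most $\exp(O(\delta^{-1}\log^2L))$ types.

**Lemma B.3** (The type determines all gains)**.** *If $\xi$ and $\zeta$ are normalized and have the same type, then for $|S|\le k$ and $\lambda\ge0$,*

$$G_\xi(S;\lambda)\le G_\zeta(S;\lambda)+3\delta\Gamma_\zeta+2\delta .$$

*Proof.* The soft maximum

$$\Psi(z):=\beta^{-1}\log\sum_{\pi\in S\cup\{\pi_0\}}e^{\beta(z\cdot v_\pi-\lambda d_\pi)}$$

exceeds the true maximum by an amount in $[0,\delta]$. Put $c=(1+\delta)^2$. We replace the coordinates $\xi_x$ by independent $c\zeta_x$, one at a time.

Fix all coordinates except $x$, and let $\psi$ be $\Psi$ as a function of coordinate $x$. Under the Gibbs weights, $\psi''/\beta$ is the variance of $v_{\pi,x}$ and $\psi'''/\beta^2$ is its third central moment. The values $v_{\pi,x}$ lie in an interval of length one, so

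$$0\le\psi''\le M_x:=\beta\sum_{\pi\in S}v_{\pi,x}^2,\qquad|\psi'''|\le\beta\psi''.$$

Put $\tau=1/(k^2H)$. We use (8) and the identity $\Pi_{c\zeta}(y)=c\,\Pi_\zeta(y/c)$.

*Outer range.* For $y_i\le y<(1+\delta)y_i$ with $y\le1$, equality of types gives

$$\Pi_\xi(y)\le\Pi_\xi(y_i)\le(1+\delta)\Pi_\zeta(y_i)+\tau\le\Pi_{c\zeta}(y)+\tau .$$

The same holds for negative $y$, and $\Pi_\xi$ vanishes outside $[-1,1]$. So the range $|y|\ge b$ contributes at most $2\tau M_x$ to $\int\psi''(\Pi_\xi-\Pi_{c\zeta})$.

*Inner range.* On $[-b,b]$, $\psi''$ lies between $e^{-\delta/4}\psi''(0)$ and $e^{\delta/4}\psi''(0)$. Also $\Pi_{c\zeta}\ge c\,\Pi_\zeta$. With $I=\int_{-b}^b\Pi_\zeta$, this range contributes at most

$$\psi''(0)\Big[e^{\delta/4}\big((1+\delta)I+\tau\big)-e^{-\delta/4}(1+\delta)^2I\Big]\le2\tau M_x,$$

because $e^{\delta/2}\le1+\delta$.

Since $\sum_xM_x\le\beta kH$, all replacements together give

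$$\mathbb E\Psi(\xi)\le\mathbb E\Psi(c\zeta)+4\beta/k\le\mathbb E\Psi(c\zeta)+\delta .$$

Thus $G_\xi\le G_{c\zeta}+2\delta$. Finally, $G_{c\zeta}\le G_\zeta+(c-1)\Gamma_\zeta$ and $c-1\le3\delta$. □

## C COMPRESSION OF A POOL

We split the coordinates into $m$ blocks. For each realization, we find a block whose resampling produces many different winners. One block carries little value, so those winners are nearly optimal for the original realization.

**Lemma C.1** (Compression)**.** *Let $\xi$ be normalized, $\lambda\ge0$ and $|S|\le k$. There is $S'\subseteq S$ with $|S'|\le3k/q^2$ and*

$$G_\xi(S';\lambda)\ge G_\xi(S;\lambda)-\delta\Gamma_\xi-\delta-a_\xi/\delta .$$

*Proof.* Assume $S\ne\emptyset$. Write $a=a_\xi$ and $\sigma^2=\operatorname{Var}\xi$. Let $T=T(\xi)$ maximize $X_\pi$ over $S\cup\{\pi_0\}$, with ties broken by a fixed order. Put $D=v_T$ and $V=\mathbb E\,\xi\cdot D\le\Gamma_\xi$.

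**Step 1: a second moment.** Replace $\xi_x$ by an independent copy $\tilde\xi_x$, and let $\tilde D$ be the resulting value of $D$. Adding the two optimality inequalities gives $(\xi_x-\tilde\xi_x)(D_x-\tilde D_x)\ge0$. Hence

$$\operatorname{Cov}(\xi_x^2,D_x^2)=\tfrac12\mathbb E(\xi_x^2-\tilde\xi_x^2)(D_x^2-\tilde D_x^2)\le2a\,\mathbb E(\xi_x-\tilde\xi_x)(D_x-\tilde D_x)=4a\,\mathbb E\xi_xD_x .$$

Summing over $x$ and using $\sigma^2H\le1$,

$$\mathbb E\sum_x\xi_x^2D_x^2\le1+4aV.\tag{9}$$

**Step 2: a balanced partition.** Assign each coordinate independently and uniformly to one of the blocks $A_1,\dots,A_m$. For $\eta>0$ and reals $c_x$ with $\eta|c_x|\le1$,

$$\mathbb E\exp\Big(\eta\sum_{x\in A_j}c_x\Big)\le\exp\Big(\frac{\eta\sum_xc_x+\eta^2\sum_xc_x^2}{m}\Big).$$

Jensen's inequality then gives

$$\mathbb E\max_j\sum_{x\in A_j}c_x\le\frac{\log m}{\eta}+\frac{\sum_xc_x+\eta\sum_xc_x^2}{m}.$$

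From now on let $\eta=1/(a+m^{-1/2})$. Define $Y_j=\sum_{x\in A_j}\xi_xD_x$ and $Q_j=\sum_{x\in A_j}D_x^2$. Conditionally on $\xi$, apply the last bound to $c_x=\xi_xD_x$ with parameter $\eta$, and to $c_x=D_x^2$ with parameter $1$. By (9),

$$\mathbb E\max_jY_j\le\frac{\log m}\eta+\frac{5V+\eta}m,\qquad\mathbb E\max_jQ_j\le\log m+\frac{2H}m .$$

Since $\eta\sigma^2\le1/\eta$, we can fix a deterministic partition for which

$$\mathbb E\big[\max_jY_j+\eta\sigma^2\max_jQ_j\big]\le\frac{2\log m}\eta+\frac{5V+3\eta}m.\tag{10}$$

**Step 3: an informative block.** For each $\pi$ with $\nu_\pi:=\mathbb P(T=\pi)>0$, consider the martingale

$$M_j^\pi:=\mathbb P(T=\pi\mid\xi_{A_1},\dots,\xi_{A_j}),\qquad0\le j\le m .$$

On $\{T=\pi\}$ it is almost surely positive and runs from $\nu_\pi$ to $1$. So there is a least index $I$ with $M_I^T\ge\nu_T^{-1/m}M_{I-1}^T$.

Write $\xi_{-j}$ for the coordinates outside $A_j$. The event $\{T=\pi,\ I=j\}$ is contained in $\{M_j^\pi\ge\nu_\pi^{-1/m}M_{j-1}^\pi>0\}$, which depends only on the first $j$ blocks. Markov's inequality in block $j$ gives

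$$\mathbb P(T=\pi,\ I=j\mid\xi_{-j})\le\nu_\pi^{1/m}.\tag{11}$$

Put $r_j=\mathbb P(I=j\mid\xi_{-j})$. Then

$$\mathbb E[1/r_I]=\sum_j\mathbb P(r_j>0)\le m.\tag{12}$$

Let $\mathcal F$ be generated by $(I,\xi_{-I})$. Given $\mathcal F$, the block $\xi_{A_I}$ has its product law conditioned on an event of probability $r_I$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F$. Put $T'=T(\xi')$ and $D'=v_{T'}$. By (11),

$$\mathbb P(T'=\pi\mid\xi)\le\nu_\pi^{1/m}/r_I.\tag{13}$$

**Step 4: the resampled winner is nearly optimal.** Let $\Delta(\pi)=X_T-X_\pi\ge0$, evaluated at $\xi$. Given $\mathcal F$, the traces $T$ and $T'$ have the same law. The terms involving $\lambda$ and $\xi_{-I}$ therefore cancel in expectation, leaving

$$\mathbb E\Delta(T')=\mathbb EY_I+\mathbb EU,\qquad U:=-\sum_{x\in A_I}\xi_xD'_x .$$

Given $\mathcal F$ and $\xi'$, the block $\xi_{A_I}$ has density at most $1/r_I$ with respect to its product law. By (7),

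$$\mathbb E[e^{\eta U}\mid\mathcal F,\xi']\le r_I^{-1}\exp\Big(\eta^2\sigma^2\sum_{x\in A_I}D_x'^2\Big).$$

Now use Jensen's inequality, (12), and the fact that $D'$ has the law of $D$. They give $\mathbb EU\le(\log m)/\eta+\eta\sigma^2\,\mathbb E\max_jQ_j$. With (10) and $\eta\le\sqrt m$,

$$2\,\mathbb E\Delta(T')\le6a\log m+\frac{10\Gamma_\xi}m+\frac{6(1+\log m)}{\sqrt m}\le\frac a\delta+\delta\Gamma_\xi+\frac\delta2,\tag{14}$$

provided $\delta_0$ is small.

**Step 5: subsampling.** Let $S'$ contain every $\pi\in S$ with $\nu_\pi>k^{-1/2}$. Add $\lceil k/q^2\rceil$ independent uniform draws from $S$. Then $|S'|\le3k/q^2$.

Given $\xi$, call $\pi\in S\cup\{\pi_0\}$ *good* if $\Delta(\pi)\le2\,\mathbb E[\Delta(T')\mid\xi]$. By Markov's inequality, $T'$ is good with conditional probability at least $1/2$.

If $\pi_0$ is good, or if some good trace has $\nu_\pi>k^{-1/2}$, then $S'\cup\{\pi_0\}$ contains a good trace. Otherwise (13) gives each good trace probability at most $q^{-4}/r_I$. There are then at least $r_Iq^4/2$ good traces in $S$. The uniform draws miss them all with probability at most

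$$e^{-r_Iq^2/2}\le2/(r_Iq^2).$$

By (12), the overall probability of a miss is at most $2m/q^2$.

On a miss, the loss is at most $\Delta(\pi_0)\le Z$, with $Z$ as in Lemma B.2. By Cauchy–Schwarz and (3), misses contribute at most $(L+3)\sqrt{2m}/q\le\delta/2$ to the expected loss. Adding (14) proves the bound on average over $S'$, and hence for some $S'$. □

## D PROOFS OF THE UNIVERSALITY THEOREMS

### D.1 The tests and the universal pool

Choose one normalized law $\zeta$ of each type that occurs. Choose $\lambda_{\max}$ so that $\lambda_{\max}d_\pi\ge n$ whenever $d_\pi>0$. Gains under $\zeta$ do not change for $\lambda\ge\lambda_{\max}$.

The function $\lambda\mapsto\mathrm{OPT}_\zeta(\lambda)$ is continuous and nonincreasing, with values in $[0,L+1]$. For each integer $i\ge0$ with $i\delta\le\Gamma_\zeta$, take the largest $\lambda_i\le\lambda_{\max}$ with $\mathrm{OPT}_\zeta(\lambda_i)\ge i\delta$. Let $\mathcal L$ be the list of all these pairs $(\zeta,\lambda_i)$. Then $\log|\mathcal L|=O(\delta^{-1}\log^2L)$. For each representative $\zeta$ and each $\lambda\le\lambda_{\max}$, some $(\zeta,\lambda')\in\mathcal L$ satisfies

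$$\lambda'\ge\lambda,\qquad\mathrm{OPT}_\zeta(\lambda')\ge\mathrm{OPT}_\zeta(\lambda)-\delta.\tag{15}$$

For each pair in $\mathcal L$, apply Lemma C.1 to an optimal pool. Let $S^\star=S^\star(\delta,k)$ be the union of the compressed pools and $\{\pi_0\}$. By (3),

$$|S^\star|\le k/q^{3/2},\qquad|\mathcal L|(L+1)/q\le\delta,\qquad(L+1)e^{-\sqrt q}\le\delta.\tag{16}$$

A random pool $\mathbf S$, independent of the weights and of size at most $k$, *passes the tests* if

$$\mathbb E\,G_\zeta(\mathbf S;\lambda)\ge G_\zeta(S^\star;\lambda)-3\delta\qquad\text{for all }(\zeta,\lambda)\in\mathcal L .$$

**Proposition D.1** (The tests certify every prior)**.** *If $\mathbf S$ passes the tests, then for all priors $P$ and all $\lambda\ge0$,*

$$\mathrm{OPT}_k(P,\lambda)-\mathbb E\,G(\mathbf S;P,\lambda)=O\big(\delta\Gamma_k(P)+R(P)/\delta\big).$$

*Proof.* First let $P$ permute a fixed vector $w$. The case of constant $w$ is trivial. Otherwise, center $w$ and let $\xi$ be a uniformly chosen coordinate, so that $a_\xi\le R_w$. The claim is homogeneous in $(w,\lambda)$, so we may scale to

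$$\max\big(a_\xi,\sqrt{H\operatorname{Var}\xi}\big)=1 .$$

Let $\zeta$ represent the type of $\xi$, and put $E=\delta\Gamma_w+R_w/\delta$. Every error term in our lemmas is $O(E)$:

- Lemma B.1 gives $\Gamma_\xi\le\Gamma_w+E$, so $\delta\Gamma_\xi\le2E$.
- Lemma B.2 gives $1\le4\Gamma_\xi+a_\xi$, so $\delta\le9E$.
- Lemma B.3 gives $\Gamma_\zeta\le(1+3\delta)\Gamma_\xi+2\delta$, so $\delta\Gamma_\zeta=O(E)$.
- Equality of types gives $a_\zeta\le2(a_\xi+b)$, and $b\le\delta^2$, so $a_\zeta/\delta=O(E)$.

Apply Lemma B.1, and Lemma B.3 in both directions. They show that $|G_w(S;\lambda)-G_\zeta(S;\lambda)|=O(E)$ for all $|S|\le k$ and all $\lambda$. It thus suffices to bound the regret under $\zeta$, where we may assume $\lambda\le\lambda_{\max}$. With $\lambda'$ from (15), the tests and Lemma C.1 give

$$\mathbb EG_\zeta(\mathbf S;\lambda)\ge\mathbb EG_\zeta(\mathbf S;\lambda')\ge G_\zeta(S^\star;\lambda')-3\delta\ge\mathrm{OPT}_\zeta(\lambda')-O(E)\ge\mathrm{OPT}_\zeta(\lambda)-O(E).$$

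Now let $P$ be any prior. Given its sorted values, $w$ is a uniform permutation of them. An oracle that sees these values does at least as well as one that knows only $P$. Put $\bar\Gamma=\mathbb E\Gamma_w$, which is finite. By the first part, the regret against this stronger oracle is at most $C_2(\delta\bar\Gamma+R(P)/\delta)$ for an absolute constant $C_2$.

At $\lambda=0$, this implies $\bar\Gamma\le\Gamma_k(P)+C_2(\delta\bar\Gamma+R(P)/\delta)$. For $C_2\delta_0\le1/2$ we get $\bar\Gamma\le2\Gamma_k(P)+2C_2R(P)/\delta$. Substituting proves the claim. □

### D.2 Proof of Theorem 5.1

For all positive integers $i,j$ with $1/\delta_0\le i\le(\log2^j)^{1/4}$, give weight $1/(i(i+1)j(j+1))$ to the uniform distribution on $S^\star(1/i,2^j)$. These weights sum to at most one. Put the remaining mass on $\pi_0$, and call the result $s^\star$.

Fix $k\ge2$ and an integer $i$ with $1/\delta_0\le i\le(\log k)^{1/4}$. Choose $j$ with $2^{j-1}<k\le2^j$, and use the parameters of Appendix B for $\delta=1/i$ and budget $2^j$.

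By (3), the weight of $S^\star(1/i,2^j)$ is at least $2/q$. By (16), each of its members has probability at least $\sqrt q/k$ under $s^\star$. Proposition 3.1 and (16) show that $k$ samples from $s^\star$ pass the tests.

We have $\mathrm{OPT}_k\le\mathrm{OPT}_{2^j}$, and subadditivity gives $\Gamma_{2^j}\le2\Gamma_k$. Proposition D.1 therefore yields

$$\mathrm{Reg}_k(s^\star;P,\lambda)=O\big(\Gamma_k/i+iR\big).$$

If $R=0$, every gain is zero. Otherwise, take $i=\big\lfloor\min\{(\log k)^{1/4},\sqrt{\Gamma_k/R}\}\big\rfloor$. If $i\ge1/\delta_0$, the last display gives (2). If not, (2) follows from $\mathrm{Reg}_k\le\Gamma_k$ once $C\ge1/\delta_0$. □

### D.3 Proof of Theorem 6.1

Use the list $\mathcal L$ of Appendix D.1. In the original feature coordinates, its priors have weights $(\zeta-\bar\zeta\mathbf 1)/2$, as the theorem requires.

**Step 1: convergence.** The function $J$ is the perspective of the concave function $1+\mathcal D$, so it is concave where $\rho>0$. Its partial derivatives are polynomials in $s$ and hence bounded. The flow therefore exists and stays interior for all time. Along it, $J$ is nondecreasing.

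Let $p^\circ$ be supported on $\mathcal C$ and maximize $\mathcal D$, with value $\mathcal D^\circ$. The usual relative-entropy calculation (Hofbauer and Sigmund, 1998) gives

$$\frac d{dt}\mathrm{KL}(p^\circ\|p_t)=-\nabla J(p_t)\cdot(p^\circ-p_t)\le-\big(J(p^\circ)-J(p_t)\big).$$

Since $\mathrm{KL}(p^\circ\|p_0)\le\Lambda$, integration yields $1+\mathcal D^\circ-J(p_t)\le\Lambda/t$. Now $J\le\rho(1+\mathcal D^\circ)$ and $J\le1+\mathcal D[s]$. Hence

$$1-\rho(p_t)\le\Lambda/t,\qquad\mathcal D^\circ-\mathcal D[s(p_t)]\le\Lambda/t .$$

**Step 2: a good average passes every test.** Let $s=s(p_t)$ with $t\ge\Lambda|\mathcal L|/\delta$. Put

$$s'=(1-1/q)\,s+(1/q)\,\mathrm{Unif}(S^\star).$$

By concavity and nonnegativity, passing from $s$ to $s'$ lowers the value of each test by at most $(L+1)/q$. For any chosen test, Proposition 3.1 and (16) give $W_k(s')\ge G(S^\star)-\delta$. For that test,

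$$\delta\ge|\mathcal L|\big(\mathcal D[s']-\mathcal D[s]\big)\ge G(S^\star)-\delta-W_k(s)-|\mathcal L|(L+1)/q .$$

By (16), $W_k(s)\ge G(S^\star)-3\delta$. So $k$ samples from $s$ pass the tests, and Proposition D.1 completes the proof. □

## E PROOF OF THE CONSTANT-SHARE THEOREM

We use the original binary features and identify traces with their feature sets. Assume that these sets are not all equal, since otherwise every gain is zero. Choose $S_+$ of size at most $k$ to maximize the size $M\ge1$ of

$$\Omega:=\bigcup_{\pi\in S_+}\pi\setminus\pi_0 .$$

Put $r_+=\max(1,\lfloor n/(4M)\rfloor)$. Then $n/(8M)\le r_+\le n/2$.

**Lemma E.1** (Coverage handles the extreme weights)**.** *Let $z\ge0$ be supported on $r_+$ coordinates, with sum $\Sigma$. Then $\Gamma_z\le M\Sigma/n$ and $G_z(S_+)\ge M\Sigma/(2n)$.*

*Proof.* The improvement of any pool is at most the total weight on its features outside $\pi_0$. This proves the upper bound.

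Write $r=r_+$ and mark the $r$ supporting coordinates. Under a random permutation, exactly one mark lands in $\Omega$ with probability at least

$$\frac{rM}n\Big(1-\frac{(r-1)M}n\Big)\ge\frac{3rM}{4n}.$$

Condition on this event and on the landing position $x$. Select a fixed trace $\pi\in S_+$ that contains $x$. The weight at $x$ has conditional mean $\Sigma/r$.

The other marks are uniform outside $\Omega$, and $|\pi_0\setminus\pi|=|\pi\setminus\pi_0|\le M$. The conditional mean weight of $\pi_0\setminus\pi$ is therefore at most

$$\frac\Sigma r\cdot\frac{M(r-1)}{n-M}\le\frac\Sigma{3r}.$$

Here we used that either $r=1$, or $M\le n/8$ and $Mr\le n/4$. The conditional mean improvement is at least $2\Sigma/(3r)$. Off the event, keep $\pi_0$. Multiplying gives the lower bound. □

The map $(\phi,w)\mapsto(\mathbf 1-\phi,-w)$ preserves all improvements and sends $g_j$ in (6) to $g_{n-j}$. Define $S_-$ and $r_-$ in the same way for the complemented features.

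**Step 1: splitting the weights.** Fix a nonincreasing $w$. Split the sum (6) into three parts:

- $w^+$ contains the indices $j\le r_+$;
- $w^-$ contains the indices $j>n/2$ with $n-j\le r_-$;
- $w^0$ contains the rest.

By (4), each part has gain at most that of $w$ on every pool. Lemma E.1 gives

$$\Gamma_{w^+}\le2G_w(S_+),\qquad\Gamma_{w^-}\le2G_w(S_-).$$

**Step 2: the middle part has small range.** For $r_+<j\le n/2$, (5) gives $B(i,j)\ge B(i,r_+)/2$. Lemma E.1 gives $G_{e^{(r_+)}}(S_+)\ge1/16$. By (4) and homogeneity,

$$G_w(S_+)\ge\frac1{32}\sum_{r_+<j\le n/2}g_j .$$

The complemented argument bounds the remaining indices of $w^0$. Therefore

$$R_{w^0}\le32\big(G_w(S_+)+G_w(S_-)\big).$$

**Step 3: mixing.** By Theorem 5.1 and the arithmetic–geometric mean inequality, there are absolute constants $k_0$ and $C_3$ such that, for $k\ge k_0$,

$$\Gamma_{w^0}\le2W_k(s^\star;w^0)+C_3R_{w^0}\le2W_k(s^\star;w)+C_3R_{w^0}.$$

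Since $\Gamma_w\le\Gamma_{w^+}+\Gamma_{w^0}+\Gamma_{w^-}$, we obtain

$$\Gamma_w=O\big(W_k(s^\star;w)+G_w(S_+)+G_w(S_-)\big).$$

Let $s_k$ be the equal mixture of $s^\star$, $\mathrm{Unif}(S_+)$ and $\mathrm{Unif}(S_-)$. By Proposition 3.1, the right side is $O(W_k(s_k;w))$. Averaging over the sorted weights proves the theorem for $k\ge k_0$.

For $k<k_0$, take $s_k=s_{k_0}$. Subadditivity gives $W_k\ge W_{k_0}/k_0$, and $\Gamma_k\le\Gamma_{k_0}$. □
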